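# Spectral Regularization in Learning Theory at Every Confidence Level

Claude

*Autonomous unpublished manuscript*

**Abstract**

De Vito, Rosasco and Verri bounded the excess error of spectral algorithms, with probability $1-\eta$, by $\log(4/\eta)$ times a power of the sample size $n$. Later work found the optimal power. In this paper we find the optimal joint dependence on $n$ and $\eta$. Under a source condition of order $r>0$, the best possible accuracy has order $n^{-2r/(2r+1)}+\log(1/\eta)/n$, and one algorithm attains it for all $\eta$ at once. For outputs bounded by $M$ and any kernel of infinite rank, the exact constant of the second term is $2M^2$ if $r>1/2$ and $4M^2$ if $r<1/2$. In the first case a suitably clipped spectral algorithm attains it. In the second case spectral algorithms, clipped or not, can lose a power of $n$, and a nonlinear Gaussian mixture is optimal.

## 1. Introduction

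A spectral algorithm replaces the inverse of the kernel matrix with a filtered version of it. De Vito et al. (2006, Theorem 2) treated a whole class of such algorithms at once. For a regression function of regularity $r$, they proved that the excess error is at most
$$C\log(4/\eta)\,n^{-2r/(2r+\beta)}$$
with probability $1-\eta$. Here $\beta$ comes from a Lipschitz condition on the filter, and $\beta=4$ for Tikhonov regularization and Landweber iteration. The algorithm does not depend on $\eta$, so the theorem controls the entire tail of the error.

The dependence on $n$ is now well understood. The optimal rate is $n^{-2r/(2r+1)}$, or $n^{-2r/(2r+s)}$ under a capacity condition with exponent $s$. Spectral algorithms attain it under various assumptions (Bauer et al., 2007; Caponnetto and De Vito, 2007; Guo et al., 2017; Blanchard and Mücke, 2018; Lin et al., 2020; Zhang et al., 2024). These bounds multiply the rate by $\log^2(1/\eta)$ or a higher power, and several require $n$ to exceed a threshold depending on $\eta$. At a fixed accuracy they give a failure probability no smaller than $\exp(-cn^{r/(2r+s)})$.

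In this paper we determine the whole tail. For every $r>0$ we obtain a failure probability $8e^{-cn\varepsilon}$ at every accuracy $\varepsilon$ above the optimal rate. We identify the best constant $c$ for small accuracies well above that rate, and find that it jumps by a factor of two at $r=1/2$. For the unmodified spectral algorithms we remove the Lipschitz condition and prove a bound for all $\eta$, which is sharp in order when $r\ge1/2$.

Additive confidence terms are known in related settings. DeVore et al. (2006) obtained tails $e^{-cn\varepsilon}$ for function classes known to the algorithm, whereas a source condition depends on the unknown marginal. The oracle inequalities of Steinwart and Christmann (2008, Chapter 7) give additive terms, with large constants, for penalized minimization of bounded losses and for clipped Tikhonov regularization at $r=1/2$. Hsu et al. (2014) treat ridge regression in a restricted range of $\eta$. Jun et al. (2019) obtain optimal rates for small $r$, in expectation. Mourtada et al. (2021) show that truncated least squares can have poor deviations in misspecified linear regression, and Ma et al. (2024) develop general lower bounds for quantiles. The constant 2 is familiar from the estimation of a scalar mean (Catoni, 2012). Sharp constants for the expected error of some kernel problems are given by Lu et al. (2024). To our knowledge, the exact confidence term under a source condition was not known.

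Our proofs borrow several ideas. The change of measure follows Zhang (2006), and its use with Gaussian perturbations follows Audibert and Catoni (2011) and Oliveira (2016). The log-determinant computation is that of Seeger et al. (2008). The mixture uses the multiplicative update of Cesa-Bianchi et al. (2007) and Gaillard et al. (2014). Deviation bounds were derived from second order regret bounds by Wintenberger (2017) and van der Hoeven et al. (2023).

The paper is organized as follows. Section 2 fixes the setting. Section 3 describes the algorithms and states the results, and Section 4 interprets them. The proofs are in Section 5, and Section 6 lists what remains open.

## 2. Learning in Reproducing Kernel Hilbert Spaces

The sample $\mathbf z=(\mathbf x,\mathbf y)=(x_i,y_i)_{i=1}^n$ is drawn i.i.d. from a probability measure $\rho$ on $X\times[-M,M]$, with marginal $\rho_X$ and regression function $f_\rho$. For the square loss, the excess error of $f$ is
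$$\mathcal E(f)-\mathcal E(f_\rho)=\|f-f_\rho\|_\rho^2,$$
where $\|\cdot\|_\rho$ is the norm of $L^2(X,\rho_X)$.

Let $\mathcal H$ be a separable reproducing kernel Hilbert space with a measurable kernel $K$ such that $K(x,x)\le\kappa^2$. We take $M=\kappa=1$. The general case follows by rescaling, which multiplies all errors by $M^2$.

Let $L_K$ be the integral operator of $K$ on $L^2(X,\rho_X)$. Its positive eigenvalues $\sigma_j$ satisfy $\sum_j\sigma_j\le1$. For $r,R>0$ we denote by $\mathcal M(r,R)$ the set of measures satisfying the source condition
$$f_\rho=L_K^rv,\qquad\|v\|_\rho\le R.$$
We measure capacity by
$$\Gamma(\lambda)=\sum_j\log(1+\sigma_j/\lambda),\qquad \mathcal N(\lambda)=\sum_j\frac{\sigma_j}{\sigma_j+\lambda}.$$
One always has $\mathcal N(\lambda)\le\Gamma(\lambda)\le1/\lambda$. Since $\Gamma(\lambda)=\int_\lambda^\infty\mathcal N(\nu)\,d\nu/\nu$, the usual capacity condition
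$$\mathcal N(\lambda)\le C_0\lambda^{-s}\quad\text{for all }\lambda>0,\qquad 0<s\le1,\tag{1}$$
gives $\Gamma(\lambda)\le C_0\lambda^{-s}/s$. Condition (1) always holds with $s=C_0=1$.

## 3. Regularization Algorithms

**Definition 1 (Regularization)** *A family of Borel functions $g_\lambda:[0,1]\to\mathbb R$, $0<\lambda\le1$, is a regularization of order $r$ if there are constants $B,D,\gamma_r\ge1$ such that, for all $\sigma$ and $\lambda$,*
$$|\sigma g_\lambda(\sigma)|\le D,\qquad|g_\lambda(\sigma)|\le B/\lambda,\qquad\sigma^r|1-\sigma g_\lambda(\sigma)|\le\gamma_r\lambda^r .$$

Every regularization of De Vito et al. (2006) with qualification at least $r$ is of this kind. No continuity is required here. With $\mathbf K$ the kernel matrix, the estimator is
$$f_{\mathbf z}^\lambda=\frac1n\sum_{i=1}^n\big(g_\lambda(\mathbf K/n)\mathbf y\big)_iK_{x_i}.$$

### 3.1 Examples and Nonlinear Variants

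Tikhonov regularization has every order $r\le1$. Landweber iteration with $\lceil1/\lambda\rceil$ steps and spectral cut-off have every order. All three have $D=1$.

**Clipping.** Let $\pi_c$ be the projection of $\mathbb R$ onto $[-c,c]$, and let $\pi=\pi_1$. The clipped estimator is $\pi f_{\mathbf z}^\lambda$.

**Clipping around a pilot.** Given a second parameter $\lambda'$ and a width $\beta\in(0,1]$, let
$$\tilde f_{\mathbf z}^\lambda=\pi\Big(f_{\mathbf z}^{\lambda'}+\pi_{\beta/2}\big(f_{\mathbf z}^\lambda-f_{\mathbf z}^{\lambda'}\big)\Big).$$
For Landweber iteration, this keeps the last iterate within a narrow band around an early one.

**Gaussian mixture.** Let $\Pi_\lambda$ be the law of the centered Gaussian process $G$ with covariance $K/(n\lambda)$. We take the jointly measurable version given by a Gaussian series in an orthonormal basis of $\mathcal H$. Fix $a\in(0,1)$, put $\ell(u)=\operatorname{artanh}(au)$ on $[-1,1]$, and fix $0<\alpha\le\min\{1,1/(8\ell(1))\}$. Starting from $P_1=\Pi_\lambda$, define
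$$f_i(x)=\ell^{-1}\big(\mathbb E_{P_i}\,\ell(\pi G(x))\big),$$
$$dP_{i+1}=\Big[1+\alpha\big(y_i-f_i(x_i)\big)\big(\ell(\pi G(x_i))-\ell(f_i(x_i))\big)\Big]dP_i.\tag{2}$$
The bracket lies in $[1/2,3/2]$ and has mean one under $P_i$, so each $P_i$ is a probability measure. The estimator is $\hat f_{\mathbf z}^\lambda=\frac1n\sum_{i=1}^nf_i$. It is computed from Gaussian integrals of dimension at most $n$.

### 3.2 Finite Sample Bounds

Throughout we write
$$t=\log(8/\eta),\qquad\tau=t/n,\qquad q=\min\{1,2r\}.$$
Unless stated otherwise, $c$ and $C$ are positive constants depending only on $r,R,B,D,\gamma_r$, and subscripts indicate further dependence.

**Theorem 2 (Finite Sample Bounds)** *Let $r>0$, let $\rho\in\mathcal M(r,R)$, and let $g_\lambda$ be a regularization of order $r$. Let $\log(2n)/n\le\lambda\le1$ and $0<\eta\le1$. Each of the following holds with probability at least $1-\eta$:*
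$$\|f_{\mathbf z}^\lambda-f_\rho\|_\rho^2\le C\Big(\lambda^{2r}+\frac1{n\lambda}+\tau^q+\frac{\tau^{1+q}}\lambda\Big),\tag{3}$$
$$\|\pi f_{\mathbf z}^\lambda-f_\rho\|_\rho^2\le C\Big(\lambda^{2r}+\frac{\Gamma(\lambda)}n+\tau^q\Big).\tag{4}$$
*If $r>1/2$ and $\delta>0$, there are $\lambda'$ and $\beta$, depending only on $\delta,r,R,B,D,\gamma_r$, such that with probability at least $1-\eta$*
$$\|\tilde f_{\mathbf z}^\lambda-f_\rho\|_\rho^2\le(2D^2+\delta)\,\tau+C_\delta\Big(\lambda^{2r}+\frac{\Gamma(\lambda)}n+\tau^2\Big).\tag{5}$$

Take $\lambda=n^{-1/(2r+1)}$. For $\tau\le1$, the right side of (3) is at most $Ct\,n^{-2r/(2r+1)}$. The deterministic estimate
$$\|f_{\mathbf z}^\lambda\|_\rho^2\le\|f_{\mathbf z}^\lambda\|_{\mathcal H}^2\le\sup_\sigma\sigma g_\lambda(\sigma)^2\le BD/\lambda\tag{6}$$
gives the same bound on the error for $\tau>1$, and for the finitely many $n$ with $\lambda<\log(2n)/n$. Up to the constant, (3) therefore contains the theorem of De Vito et al. (2006), with the optimal exponent and for all $\eta$.

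For $r<1/2$ the term $\tau^q$ is larger than $\tau$. The mixture removes this loss.

**Theorem 3 (Low Regularity)** *For every $\delta>0$ there are $a$, $\alpha$ and $C_\delta$, depending only on $\delta$, with the following property. For $r\le1/2$, $\rho\in\mathcal M(r,R)$, $\lambda>0$ and $0<\eta\le1$, with probability at least $1-\eta$,*
$$\|\hat f_{\mathbf z}^\lambda-f_\rho\|_\rho^2\le(4+\delta)\frac{\log(1/\eta)}n+C_\delta\Big(R^2\lambda^{2r}+\frac{\Gamma(\lambda)}n\Big).$$

None of these estimators depends on $\eta$. Solving (4) and Theorem 3 for $\eta$ gives the following tail bound. Small values of $n$ are covered by enlarging $C$, since the errors never exceed 4.

**Corollary 4 (Exponential Consistency)** *Let $\rho\in\mathcal M(r,R)$ satisfy (1), and let $\lambda=n^{-1/(2r+s)}$. Put $f_{\mathbf z}=\pi f_{\mathbf z}^\lambda$ if $r\ge1/2$, and $f_{\mathbf z}=\hat f_{\mathbf z}^\lambda$ with $\delta=1$ otherwise. Then, with constants depending also on $s$ and $C_0$,*
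$$\mathrm P\big[\|f_{\mathbf z}-f_\rho\|_\rho^2>\varepsilon\big]\le8e^{-cn\varepsilon}\qquad\text{for all }\varepsilon\ge Cn^{-2r/(2r+s)}.$$

No relation between $r$ and $s$ is needed, and nothing is assumed about the eigenfunctions.

### 3.3 Optimality

Let $\varepsilon^*(n,\eta)$ be the infimum of those $\varepsilon$ for which some algorithm satisfies
$$\mathrm P\big[\|f_{\mathbf z}-f_\rho\|_\rho^2>\varepsilon\big]\le\eta\qquad\text{for all }\rho\in\mathcal M(r,R).$$
The algorithm may know $K$, $r$, $R$ and $\eta$. By the *linear kernel* we mean the inner product on the unit ball of $\ell^2$. Every kernel considered here factors through it by a feature map, so it is the worst case.

**Theorem 5 (Optimal Accuracy)** *Let $r,R>0$.*

1. *For the linear kernel, uniformly in $n\ge1$ and $0<\eta\le1/5$,*
$$\varepsilon^*(n,\eta)\asymp\min\Big\{1,\ n^{-2r/(2r+1)}+\frac{\log(1/\eta)}n\Big\}.$$
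2. *Let $K$ be any kernel with $\dim\mathcal H=\infty$. Suppose that $\log(1/\eta_n)/n\to0$ and $\log(1/\eta_n)/n^{1/(2r+1)}\to\infty$. Then*
$$\lim_{n\to\infty}\frac{n\,\varepsilon^*(n,\eta_n)}{\log(1/\eta_n)}=\begin{cases}2&\text{if }r>1/2,\\[2pt]4&\text{if }r<1/2.\end{cases}$$

The next result shows why the algorithms had to be modified.

**Theorem 6 (Limits of Linear Filters)** *Consider the linear kernel and any regularization of order $r$. Let $L=\log(1/\eta)\le n$.*

1. *If $\lambda\ge1/n$ and $L\ge Cn\lambda$, there is $\rho$ with $f_\rho=0$ such that the excess error of $f_{\mathbf z}^\lambda$ is at least $cL^2/(n^2\lambda)$ with probability at least $\eta$.*
2. *If $r<1/2$ and $L\ge C\log(2n)$, there is $\rho\in\mathcal M(r,R)$ such that, with probability at least $\eta$, both $f_{\mathbf z}^\lambda$ and $\pi f_{\mathbf z}^\lambda$ have excess error at least $c\big(L/(n\log 2n)\big)^{2r}$ for all $\lambda\in[1/n,1]$.*

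For $r\ge1/2$ and $\lambda=n^{-1/(2r+1)}$, Theorems 5 and 6 show that (3) is sharp in order for $e^{-n}\le\eta\le1/5$. For $r<1/2$, the term $\tau^{2r}$ in (4) is necessary up to a logarithm, even if $\lambda$ is chosen from the data with knowledge of $\eta$.

## 4. Confidence as Stability, a Large Deviations Perspective

This section is informal and is not used in the proofs. A sample that looks as if it came from another measure $\rho'$ has probability roughly $e^{-n\,\mathrm{KL}(\rho'\|\rho)}$. A bound at level $\eta$ thus expresses stability under perturbations of relative entropy $\tau$. Three perturbations matter.

The first shifts the mean of the outputs by a function $h$. This can be done at a cost of about $\|h\|_\rho^2/2$, which produces the error $2\tau$.

The second hides a set of examples of mass $\tau$. A bounded prediction can be wrong by 2 on that set, which produces the error $4\tau$. For $r>1/2$, a strongly regularized pilot is uniformly close to $f_\rho$ and prevents such mistakes. For $r<1/2$ nothing prevents them.

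The third makes a rare input appear too often. This rotates the eigenvectors of the kernel matrix, and for $r<1/2$ the filter then discards part of the signal.

The perturbations share one budget. To obtain exact constants we therefore multiply exponential moments for the inputs and for the outputs, since a union bound would spend the budget twice.

## 5. Error Estimates and Proofs of the Main Results

### 5.1 Covariance Operators and Concentration

Let $T=\int K_x\otimes K_x\,d\rho_X$ and $T_{\mathbf x}=\frac1n\sum_iK_{x_i}\otimes K_{x_i}$. Both have trace at most one. Let $S_{\mathbf x}^*\mathbf u=\frac1n\sum_iu_iK_{x_i}$, so that $f_{\mathbf z}^\lambda=g_\lambda(T_{\mathbf x})S_{\mathbf x}^*\mathbf y$. We write
$$\|f\|_n^2=\frac1n\sum_if(x_i)^2,\qquad\|h\|_{\mathbf x,\nu}^2=\|h\|_n^2+\nu\|h\|_{\mathcal H}^2,\qquad\Gamma_{\mathbf x}(\nu)=\log\det(I+T_{\mathbf x}/\nu).$$

For $\tau>1$, Theorem 2 follows from (6) and the bound 4 on clipped errors. Until the end of its proof we assume $\tau\le1$ and $\log(2n)/n\le\lambda\le1$. In particular $n\ge t>2$ and $n\lambda\ge1$. Put
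$$\mu=40(\lambda+\tau).$$
We use three standard inequalities.

*Sums.* Let $W_i\in[0,1]$ be independent and let $k>0$. Since $\mathbb Ee^{kW_i}\le\exp((e^k-1)\mathbb EW_i)$, with probability at least $1-e^{-t}$
$$\sum_iW_i\le\frac{e^k-1}k\sum_i\mathbb EW_i+\frac tk.\tag{7}$$

*Quadratic forms* (Hsu et al., 2012). Put $\xi_i=y_i-f_\rho(x_i)$. Hoeffding's lemma gives $\mathbb E[e^{\mathbf u^\top\xi}\mid\mathbf x]\le e^{|\mathbf u|^2/2}$. Average this over $\mathbf u\sim N(0,A)$, where $A=A(\mathbf x)\ge0$ and $\|A\|<1$, to get
$$\mathbb E\big[e^{\xi^\top A\xi/2}\mid\mathbf x\big]\le\det(I-A)^{-1/2}\le\exp\frac{\operatorname{Tr}A}{2(1-\|A\|)}.\tag{8}$$
For an arbitrary $A\ge0$, apply (8) to $A/(2\|A\|)$. With probability at least $1-e^{-t}$,
$$\xi^\top A\xi\le2\operatorname{Tr}A+4\|A\|t.\tag{9}$$

*Operators* (Tropp, 2015, Theorem 7.7.1; see Minsker, 2017, for the passage to Hilbert spaces). Let $Z_i$ be independent, centered, self-adjoint Hilbert–Schmidt operators with $\|Z_i\|\le\Lambda$ and $\sum_i\mathbb EZ_i^2\le V$. For $u\ge\|V\|^{1/2}+\Lambda/3$,
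$$\mathrm P\Big[\big\|\textstyle\sum_iZ_i\big\|>u\Big]\le8\,\dfrac{\operatorname{Tr}V}{\|V\|}\exp\Big(-\dfrac{u^2/2}{\|V\|+\Lambda u/3}\Big).$$

Take $Z_i=(T+\mu)^{-1/2}(K_{x_i}\otimes K_{x_i}-T)(T+\mu)^{-1/2}$, $\Lambda=1/\mu$ and $u=n/2$. For $V$ take $\frac n\mu T(T+\mu)^{-1}$ with one top eigenvalue raised to $n/\mu$. Then $\operatorname{Tr}V/\|V\|\le1+1/\mu\le2n$, and the probability is at most $16ne^{-3n\mu/28}\le e^{-t}$. Hence, with probability at least $1-e^{-t}$,
$$\tfrac12(T+\mu)\le T_{\mathbf x}+\mu\le\tfrac32(T+\mu).\tag{10}$$

The noise part of the estimator is $\zeta=g_\lambda(T_{\mathbf x})S_{\mathbf x}^*\xi$. We have $n\|\zeta\|_{\mathbf x,\nu}^2=\xi^\top A_\nu\xi$, where $A_\nu$ is the function $(\sigma+\nu)\sigma g_\lambda(\sigma)^2$ of the matrix $\mathbf K/n$. Definition 1 gives $(\sigma+\lambda)|g_\lambda(\sigma)|\le B+D$, and
$$\|A_\nu\|\le D^2+BD\nu/\lambda,\qquad\operatorname{Tr}A_\nu\le(B+D)^2\,\Gamma_{\mathbf x}(\lambda)\ \text{ if }\nu\le\lambda.\tag{11}$$

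### 5.2 Approximation Error

Let $p=2r$ if $r\le1$, and $p=\min\{r,2r/(2r-1)\}$ if $r>1$. Then $p\ge q$, and $p>1$ whenever $r>1/2$.

**Lemma 7 (Approximation Error)** *We can write $f_{\mathbf z}^\lambda-f_\rho=\zeta+b-\varphi$, where $b\in\mathcal H$ depends only on $\mathbf x$, the function $\varphi$ is deterministic, and $\varphi=0$ if $r\ge1/2$. With probability at least $1-2e^{-t}$, (10) holds and*
$$\|b\|_{\mathbf x,\lambda}^2+\|\varphi\|_\rho^2\le C(\lambda^{2r}+\tau^p).$$

**Proof** Let $e_j$ be orthonormal eigenvectors of $T$ with eigenvalues $\sigma_j$. The functions $u_j=e_j/\sqrt{\sigma_j}$ are orthonormal in $L^2$, and $f_\rho=\sum_j\sigma_j^rv_ju_j$ with $\sum_jv_j^2\le R^2$. Put $w=\sum_jv_je_j$ and
$$h_0=\begin{cases}(T+\mu)^{r-1/2}w&\text{if }r<1/2,\\ T^{r-1/2}w&\text{if }r\ge1/2.\end{cases}$$
In the second case $h_0$ is a version of $f_\rho$, and we use this version. With $\psi(\sigma)=1-\sigma g_\lambda(\sigma)$, the decomposition holds for
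$$\varphi=f_\rho-h_0,\qquad b=-\psi(T_{\mathbf x})h_0+g_\lambda(T_{\mathbf x})S_{\mathbf x}^*(\varphi(x_i))_i.$$
Treating $\sigma\le\lambda$ and $\sigma>\lambda$ separately gives $\sigma^k|\psi(\sigma)|\le C\lambda^k$ for $0\le k\le r$.

Suppose $r\le1$. Then $h_0=(T+\mu)^{r-1/2}w'$ with $\|w'\|_{\mathcal H}\le R$. By (10) and the operator monotonicity of $\sigma^{|2r-1|}$,
$$\|(T_{\mathbf x}+\mu)^{1/2-r}(T+\mu)^{r-1/2}\|\le\sqrt2.$$
Therefore
$$\|\psi(T_{\mathbf x})h_0\|_{\mathbf x,\lambda}\le\sqrt2R\,\sup_\sigma(\sigma+\mu)^r|\psi(\sigma)|\le C\mu^r.$$
This settles the case $1/2\le r\le1$.

For $r<1/2$ we must also bound the terms with $\varphi$. Its coefficients in the system $(u_j)$ are $v_j$ times
$$\sigma_j^r\Big(1-\Big(\frac{\sigma_j}{\sigma_j+\mu}\Big)^{1/2-r}\Big)\le\frac{\sigma_j^r\mu}{\sigma_j+\mu}\le\mu^r,$$
so $\|\varphi\|_\rho\le R\mu^r$. Moreover $|\varphi|\le1+R\mu^{r-1/2}\le C\mu^{r-1/2}$. By (7), with probability at least $1-e^{-t}$,
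$$\|\varphi\|_n^2\le C(\mu^{2r}+\tau\mu^{2r-1})\le C\mu^{2r}.$$
The second term of $b$ has squared $\|\cdot\|_{\mathbf x,\lambda}$-norm at most $\|A_\lambda\|\,\|\varphi\|_n^2\le C\mu^{2r}$, as required.

Finally suppose $r>1$, and put $k=r-1/2$. The bounded differences inequality gives $\|T-T_{\mathbf x}\|_{\rm HS}\le n^{-1/2}+\sqrt{2\tau}\le3\sqrt\tau$ with probability at least $1-e^{-t}$. Positive contractions satisfy $\|T^k-T_{\mathbf x}^k\|\le\|T-T_{\mathbf x}\|^k$ for $k\le1$, and $\|T^k-T_{\mathbf x}^k\|_{\rm HS}\le k\|T-T_{\mathbf x}\|_{\rm HS}$ for $k\ge1$ (Bhatia, 1997). Writing $h_0=T_{\mathbf x}^kw+(T^k-T_{\mathbf x}^k)w$, we obtain
$$\|b\|_{\mathbf x,\lambda}^2\le C\big(\lambda^{2r}+\lambda\tau^{\min\{k,1\}}\big).$$
Young's inequality with exponents $2r$ and $r/k$ concludes the proof. ∎

### 5.3 Sample Error

We use the variational inequality
$$\mathbb E_QF\le\mathrm{KL}(Q\|\Pi)+\log\mathbb E_\Pi e^F\tag{12}$$
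with the following choice of $Q$.

**Lemma 8** *Let $m$ be a probability measure on $X$ with covariance operator $T_m$. Let $\nu>0$ and $h\in\mathcal H$. There is a Gaussian law $Q$ with mean $h$ such that, for every $f\in L^2(X,m)$,*
$$n\,\mathbb E_Q\|G-f\|_m^2+2\,\mathrm{KL}(Q\|\Pi_\nu)=n\|h-f\|_m^2+n\nu\|h\|_{\mathcal H}^2+\log\det(I+T_m/\nu).$$

**Proof** Diagonalizing $T_m$ gives $\mathbb E_{\Pi_\nu}e^{-n\|G\|_m^2/2}=\det(I+T_m/\nu)^{-1/2}$. The probability measure $dQ_0\propto e^{-n\|G\|_m^2/2}d\Pi_\nu$ is centered Gaussian, and
$$n\,\mathbb E_{Q_0}\|G\|_m^2+2\,\mathrm{KL}(Q_0\|\Pi_\nu)=\log\det(I+T_m/\nu).$$
Let $Q$ be its translate by $h$. Since $Q_0$ is centered, the Cameron–Martin formula gives $\mathrm{KL}(Q\|\Pi_\nu)=\mathrm{KL}(Q_0\|\Pi_\nu)+n\nu\|h\|_{\mathcal H}^2/2$. Also $\mathbb E_Q\|G-f\|_m^2=\|h-f\|_m^2+\mathbb E_{Q_0}\|G\|_m^2$. ∎

Define the truncated norm $[f]_\beta=\|\min\{|f|,\beta\}\|_\rho$. It satisfies the triangle inequality, and $[kf]_\beta\le k[f]_\beta$ for $k\ge1$.

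**Lemma 9** *For each $\nu>0$ there is a positive random variable $U=U(\mathbf x)$ with $\mathbb EU=1$ such that, for all $h\in\mathcal H$ and $0<\beta\le1$,*
$$\frac n{1+\beta}[h]_\beta^2\le n\|h\|_{\mathbf x,\nu}^2+\Gamma_{\mathbf x}(\nu)+2\log U.$$

**Proof** Let
$$U=\mathbb E_{\Pi_\nu}\exp\Big(-\frac n2\|G\|_n^2-n\log\int e^{-G^2/2}d\rho_X\Big).$$
Fubini's theorem gives $\mathbb EU=1$. Take $Q$ from Lemma 8, with $m$ the empirical measure and $f=0$. By (12) and $-\log u\ge1-u$,
$$2\log U\ge-n\|h\|_{\mathbf x,\nu}^2-\Gamma_{\mathbf x}(\nu)+2n\int\big(1-\mathbb E_Qe^{-G(x)^2/2}\big)d\rho_X(x).$$
Fix $x$, and put $\vartheta=1/(1+\operatorname{Var}_QG(x))$ and $u=\min\{h(x)^2,\beta^2\}$. Then
$$\mathbb E_Qe^{-G(x)^2/2}=\sqrt\vartheta\,e^{-\vartheta h(x)^2/2}\le\sqrt\vartheta\,e^{-\vartheta u/2}\le e^{-u/2}.$$
The last step holds because $\sqrt\vartheta e^{-\vartheta u/2}$ increases on $(0,1]$ when $u\le1$. Finally, $2(1-e^{-u/2})\ge u/(1+u/2)\ge u/(1+\beta)$. ∎

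**Proposition 10 (Truncated Error)** *For $0<\beta\le1$, with probability at least $1-4e^{-t}$,*
$$[f_{\mathbf z}^\lambda-f_\rho]_\beta^2\le2D^2(1+\beta)^6\,\tau+C_\beta\Big(\lambda^{2r}+\frac{\Gamma(\lambda)}n+\tau^p\Big).$$

**Proof** Put
$$\nu=\beta\lambda/B,\qquad k^2=D^2(1+\beta)^3,\qquad h=(\zeta+b)/k,\qquad A=(1+\beta)A_\nu/k^2.$$
By (11), $\|A\|\le1/(1+\beta)$ and $\operatorname{Tr}A\le C\,\Gamma_{\mathbf x}(\lambda)$. Moreover
$$n\|h\|_{\mathbf x,\nu}^2\le\xi^\top A\xi+C_\beta\,n\|b\|_{\mathbf x,\lambda}^2.$$
Let $U$ be as in Lemma 9. Conditioning on $\mathbf x$ and using (8),
$$\mathbb E\Big[U\exp\big(\tfrac12\xi^\top A\xi-C_\beta\Gamma_{\mathbf x}(\lambda)\big)\Big]\le1.$$
Hence $2\log U+\xi^\top A\xi\le2t+2C_\beta\Gamma_{\mathbf x}(\lambda)$ with probability at least $1-e^{-t}$. Since $\Gamma_{\mathbf x}(\nu)\le(B/\beta)\Gamma_{\mathbf x}(\lambda)$, Lemma 9 gives
$$[\zeta+b]_\beta^2\le k^2[h]_\beta^2\le D^2(1+\beta)^4\Big(2\tau+C_\beta'\frac{\Gamma_{\mathbf x}(\lambda)}n+C_\beta\|b\|_{\mathbf x,\lambda}^2\Big).\tag{13}$$

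Next,
$$\Gamma_{\mathbf x}(\lambda)\le\log\det\big(I+(T+T_{\mathbf x})/\lambda\big)\le\Gamma(\lambda)+\operatorname{Tr}\big((T+\lambda)^{-1}T_{\mathbf x}\big).$$
The trace is a sum of $n$ independent variables in $[0,1/(n\lambda)]\subset[0,1]$, and its mean is $\mathcal N(\lambda)\le\Gamma(\lambda)$. Apply (7) with parameter $C'_\beta/(2\beta)$. With probability at least $1-e^{-t}$,
$$C_\beta'\,\Gamma_{\mathbf x}(\lambda)\le C_\beta''\,\Gamma(\lambda)+2\beta t.$$
Insert this in (13), and conclude with Lemma 7 and
$$[f_{\mathbf z}^\lambda-f_\rho]_\beta^2\le(1+\beta)[\zeta+b]_\beta^2+(1+1/\beta)\|\varphi\|_\rho^2.\qquad∎$$

### 5.4 Proofs of the Finite Sample Bounds

**Proof** [Theorem 2] We start with (3). On the event (10), every $h\in\mathcal H$ satisfies
$$\|h\|_\rho^2\le2\|h\|_{\mathbf x,\mu}^2\le80(1+\tau/\lambda)\|h\|_{\mathbf x,\lambda}^2.$$
Write $n\|\zeta\|_\rho^2=\xi^\top A\xi$. Then $\|A\|\le C(1+\tau/\lambda)$ by (11), and $\operatorname{Tr}A=\operatorname{Tr}(TT_{\mathbf x}g_\lambda(T_{\mathbf x})^2)\le BD/\lambda$. By (9) and Lemma 7, with probability at least $1-3e^{-t}$,
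$$\|f_{\mathbf z}^\lambda-f_\rho\|_\rho^2\le\frac C{n\lambda}+C\Big(1+\frac\tau\lambda\Big)(\lambda^{2r}+\tau^q).$$
The cross term $\tau\lambda^{2r-1}$ is at most $\lambda^{2r}$ if $\tau\le\lambda$, and at most $\tau^{1+q}/\lambda$ otherwise. This proves (3).

Since $|\pi f-f_\rho|\le2\min\{|f-f_\rho|,1\}$, Proposition 10 with $\beta=1$ gives (4).

For (5), choose $\beta$ with $2D^2(1+\beta)^6\le2D^2+\delta/2$. Suppose $\log(2n)/n\le\lambda'\le1$, and apply Lemma 7, (9) and (11) with $\lambda'$ in place of $\lambda$. With probability at least $1-3e^{-t}$,
$$\sup_x|f_{\mathbf z}^{\lambda'}(x)-f_\rho(x)|^2\le\frac1{\lambda'}\|f_{\mathbf z}^{\lambda'}-f_\rho\|_{\mathbf x,\lambda'}^2\le C\Big(\lambda'^{\,2r-1}+\frac\tau{\lambda'^2}\Big).\tag{14}$$
As $r>1/2$, we can fix $\lambda'$ and then $\tau_0\le1$ so that $\tau\le\tau_0$ has three consequences:

- the right side of (14) is at most $\beta^2/4$;
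- $\lambda'\ge\log(2n)/n$, which is possible because $n\ge1/\tau_0$;
- $C_\beta\tau^p\le\delta\tau/2$ in Proposition 10.

Let $\tau\le\tau_0$. On the event (14), the inner clipping projects $f_{\mathbf z}^\lambda(x)$ onto an interval of length $\beta$ that contains $f_\rho(x)$. Therefore
$$|\tilde f_{\mathbf z}^\lambda-f_\rho|\le\min\{|f_{\mathbf z}^\lambda-f_\rho|,\beta\}.$$
Proposition 10 now gives (5), with total failure probability $7e^{-t}\le\eta$. For $\tau>\tau_0$ the error is at most $4\le4\tau^2/\tau_0^2$. ∎

**Proof** [Theorem 3] In this proof $C_a$ depends only on $a$. Let $h$ minimize $\|h-f_\rho\|_\rho^2+\lambda\|h\|_{\mathcal H}^2$. The minimum equals $\sum_j\lambda\sigma_j^{2r}v_j^2/(\sigma_j+\lambda)\le R^2\lambda^{2r}$. Take $Q$ from Lemma 8 with $m=\rho_X$ and $\nu=\lambda$, and define the deterministic functions
$$w(x)=\mathbb E_Q(\pi G(x)-f_\rho(x))^2,\qquad\bar f(x)=\ell^{-1}\big(\mathbb E_Q\,\ell(\pi G(x))\big).$$
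Lemma 8 gives
$$n\int w\,d\rho_X+2\,\mathrm{KL}(Q\|\Pi_\lambda)\le nR^2\lambda^{2r}+\Gamma(\lambda).\tag{15}$$
Put $d_i=\bar f-f_i$ and $\theta_i=\ell(\bar f)-\ell(f_i)$. Both $\ell$ and its inverse are Lipschitz, so pointwise
$$(\bar f-f_\rho)^2\le C_aw,\qquad\mathbb E_Q\big(\ell(\pi G)-\ell(f_i)\big)^2\le C_a(d_i^2+w).$$

Apply (12) to $F=\log(dP_{n+1}/d\Pi_\lambda)$, and use $\log(1+u)\ge u-u^2$ for $|u|\le1/2$ in each factor of (2). For every sample we obtain
$$\sum_{i=1}^nZ_i\ge-\frac{\mathrm{KL}(Q\|\Pi_\lambda)}\alpha,\qquad Z_i=-a(y_i-f_i)\theta_i+C_a\alpha(d_i^2+w),\tag{16}$$
where the functions in $Z_i$ are evaluated at $x_i$.

Condition on the first $i-1$ examples and on $x_i$, and drop the index $i$. By convexity, $e^{-u\theta}\le\cosh\theta-u\sinh\theta$ for $|u|\le1$. Hence
$$\mathbb Ee^{-a(y-f)\theta}\le e^{af\theta}(\cosh\theta-af_\rho\sinh\theta)\le e^{af\theta}(\cosh\theta-a\bar f\sinh\theta)+C_a|d|\sqrt w.$$
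Since $a\bar f=\tanh\ell(\bar f)$, the first term on the right equals
$$e^{af\theta}\,\frac{\cosh\ell(f)}{\cosh\ell(\bar f)}=e^{-\mathrm{kl}(af,\,a\bar f)}.$$
Here $\mathrm{kl}(u,u')$ is the relative entropy between the laws on $\{-1,1\}$ with means $u$ and $u'$. The Bretagnolle–Huber inequality $e^{-\mathrm{KL}}\le1-\mathrm{TV}^2$ (Bretagnolle and Huber, 1979) bounds this term by $1-a^2d^2/4$.

As $d^2+w\le8$ and $\alpha\le1$, the remaining factor of $e^Z$ is at most $1+C_a\alpha(d^2+w)$. We also have
$$|d|\sqrt w\le\alpha d^2+w/\alpha,\qquad\big|d^2-(f-f_\rho)^2\big|\le\alpha(f-f_\rho)^2+C_aw/\alpha.$$
Combining these estimates,
$$\mathbb Ee^Z\le1-\Big(\frac{a^2}4-C_a\alpha\Big)(f-f_\rho)^2+\frac{C_a}\alpha w.$$

Choose $a$ close to one, and then $\alpha$ small, so that $a^2/4-C_a\alpha\ge1/(4+\delta)$. Integrate over $x_i$, use $1+u\le e^u$, and iterate over $i$ to get
$$\mathbb E\exp\sum_{i=1}^n\Big(Z_i+\frac{\|f_i-f_\rho\|_\rho^2}{4+\delta}-C_\delta\int w\,d\rho_X\Big)\le1.$$
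By Markov's inequality and (16), with probability at least $1-\eta$,
$$\frac1{4+\delta}\sum_i\|f_i-f_\rho\|_\rho^2\le\log\frac1\eta+\frac{\mathrm{KL}(Q\|\Pi_\lambda)}\alpha+C_\delta\,n\int w\,d\rho_X.$$
The result follows from (15) and the convexity of the squared norm. ∎

### 5.5 Proofs of the Lower Bounds

Each marginal below has finite support with linearly independent functions $K_x$. Thus $\mathcal H$ is dense in $L^2(X,\rho_X)$, as De Vito et al. (2006) assume. In this section $e_0,e_1,\dots$ is the standard basis of $\ell^2$, and $L=\log(1/\eta)$. For $r<1/2$, Hölder's inequality on the eigenexpansion shows that each $h\in\mathcal H$ equals $L_K^rv$ with
$$\|v\|_\rho\le\|h\|_\rho^{1-2r}\|h\|_{\mathcal H}^{2r}.\tag{17}$$

**Proof** [Theorem 5] The upper bound in part 1 follows from Corollary 4 with $s=1$, and from the estimator $0$. The upper bounds in part 2 follow from (5) for Landweber iteration and from Theorem 3, with $\lambda=n^{-1/(2r+1)}$ and $\delta$ arbitrarily small. We prove three lower bounds.

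*The rate.* This is Assouad's argument (see Tsybakov, 2009). Let $m=\lceil n^{1/(2r+1)}\rceil$ and $u=\min\{R,1/10\}\,m^{-r}$. Let $\rho_X$ be uniform on $e_1,\dots,e_m$, and let $y=\pm1$ have mean $\omega_ju$ at $e_j$, where $\omega\in\{-1,1\}^m$. All eigenvalues equal $1/m$, so these measures lie in $\mathcal M(r,R)$.

If two sign vectors differ in one place, the laws of the samples have relative entropy at most $4nu^2/(m(1-u^2))\le0.05$. By Pinsker's inequality their total variation distance is at most $1/5$. On average over $\omega$, any estimator therefore gets at least $2m/5$ signs wrong in expectation. For some $\omega$ it gets at least $m/5$ wrong with probability at least $1/4$. Hence $\varepsilon^*\ge u^2/5\ge cn^{-2r/(2r+1)}$.

*The constant 2.* Let $\rho_X$ be the point mass at a point $o$ with $K(o,o)>0$, taking $o=e_0$ for the linear kernel. Let $y=\pm1$ have mean $u$ or $-u$. Both measures lie in $\mathcal M(r,R)$ if $u\le\min\{1/2,RK(o,o)^r\}$. On each sample, any estimator has error at least $u^2$ for one of them.

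Relative to fair signs, the two likelihoods are $(1-u^2)^{n/2}\exp(\pm\operatorname{artanh}(u)\sum_iy_i)$. Integrate their minimum, and use Jensen's inequality with $\mathbb E|\sum_iy_i|\le\sqrt n$. For one of the two measures, the error is at least $u^2$ with probability at least
$$\tfrac12(1-u^2)^{n/2}e^{-\sqrt n\operatorname{artanh}u}.$$
For $u^2=c\min\{1,L/n\}$ with $c$ small, this is at least $\frac12e^{-L/2}$, which exceeds $\eta$ when $\eta\le1/5$. This completes part 1. In part 2, fix $\beta\in(0,1)$ and take $u^2=2(1-\beta)L/n$. The probability is then $\eta^{1-\beta+o(1)}$, which eventually exceeds $\eta$. So the lower limit is at least 2.

*The constant 4.* Let $r<1/2$ and $\beta\in(0,1)$. Fix $N$ so large that $2/\sqrt N\le\beta$ and $1+8\sqrt N/\beta^2\le N/2$. Since $\dim\mathcal H=\infty$, there are points $o,o_1,\dots,o_N$ with linearly independent functions $K_x$. Put $u=(1-\beta)L/n$, which tends to zero.

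Let $\rho_0$ give mass $u/\sqrt N$ to each pair $(o_j,1)$ and the remaining mass to $(o,0)$. For $j=1,\dots,N$ let
$$\rho_j=(1-u)\rho_0+u\,\delta_{(o_j,-1)}.$$
Its regression function $f_{\rho_j}$ vanishes at $o$, equals 1 at $o_k$ for $k\ne j$, and satisfies $f_{\rho_j}(o_j)\le-1+2/\sqrt N$. It agrees on the support with an element of $\mathcal H$ whose norm is bounded independently of $n$. Its squared $L^2$ norm is at most $(1+\sqrt N)u\to0$. By (17), $\rho_j\in\mathcal M(r,R)$ for large $n$.

Given any function $f$, let $J$ be the set of $j$ with $\|f-f_{\rho_j}\|_{\rho_j}^2\le4(1-\beta)^2u$. The point $o_j$ has mass at least $u$ under $\rho_j$, so $f(o_j)\le1-\beta$ for each $j\in J$. Now fix $j\in J$ and count the error at the points $o_k$ with $k\in J\setminus\{j\}$:
$$(|J|-1)(1-u)\frac u{\sqrt N}\beta^2\le4u.$$
For $u\le1/2$ this gives $|J|\le N/2$. Since $\rho_j^{\otimes n}\ge(1-u)^n\rho_0^{\otimes n}$, every estimator satisfies
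$$\frac1N\sum_{j=1}^N\mathrm P_{\rho_j}\big[\|f_{\mathbf z}-f_{\rho_j}\|_{\rho_j}^2>4(1-\beta)^2u\big]\ge\tfrac12(1-u)^n=\eta^{1-\beta+o(1)}.$$
Thus $\varepsilon^*\ge4(1-\beta)^3L/n$ for large $n$, and $\beta$ is arbitrary. ∎

**Proof** [Theorem 6] *Part 1.* Put $k=\lfloor L/5\rfloor$, $u=k/n\le1/5$ and $\sigma=(2\gamma_r)^{1/r}\lambda$. For $C$ large we have $k\ge L/10$ and $\sigma\le u$. Definition 1 gives $\sigma g_\lambda(\sigma)\ge1/2$. Let $\rho$ consist of

- the input $x'=\sqrt{\sigma/u}\,e_1$, with mass $u$ and a fair sign as output;
- the input $x''=(e_1+e_2)/\sqrt2$, with mass $u$ and output 0;
- the input $e_0$, with mass $1-2u$ and output 0.

The sample consists of $k$ copies of $(x',1)$ and $n-k$ copies of $(e_0,0)$ with probability
$$\binom nk(u/2)^k(1-2u)^{n-k}\ge2^{-k}e^{-4k}>\eta.$$
In that case $f_{\mathbf z}^\lambda=g_\lambda(\sigma)\sqrt{u\sigma}\,e_1$. The point $x''$ alone contributes at least $u^2/(8\sigma)$ to the error.

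*Part 2.* For an integer $1\le k\le n$ put
$$u=\frac k{8Dn},\qquad\epsilon^2=\frac1{4Bn},\qquad w=u\,\epsilon^{4r/(1-2r)},\qquad c_0=\min\{1,R/3\}.$$
Give $x'=\sqrt u\,e_1$ mass $1-w$ and output $y'=c_0u^r$. Give $x''=(e_1+\epsilon e_2)/\sqrt2$ mass $w$ and output 0. Then $f_\rho=c_0u^{r-1/2}(e_1-e_2/\epsilon)$. The right side of (17) is at most $(2u)^{1/2-r}$ for $e_1$, and at most $w^{1/2-r}\epsilon^{-2r}=u^{1/2-r}$ for $e_2/\epsilon$. Hence $\rho\in\mathcal M(r,R)$.

We have $w\ge(2n)^{-C}$ for some $C\ge2$ independent of $k$. Choose $k=\lfloor L/(C\log2n)\rfloor$. With probability $w^k\ge\eta$ the first $k$ inputs equal $x''$. We claim that then $|f_{\mathbf z}^\lambda(x')|\le y'/2$ for all $\lambda\ge1/n$.

If $x'$ is absent from the sample, $f_{\mathbf z}^\lambda=0$. Otherwise $\mathbf K/n$ acts on the span of the normalized indicators of the two groups of inputs as a $2\times2$ matrix $F$, with $F_{11}\le u$ and $F_{22}\ge k/(2n)=4Du$. Moreover
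$$f_{\mathbf z}^\lambda(x')=y'\,\big(Fg_\lambda(F)\big)_{11}.$$
The larger eigenvalue of $F$ is at least $4Du$. Since $F_{11}\le u$, the squared first coordinate of its unit eigenvector is at most $1/(4D)$. The smaller eigenvalue is at most $\langle T_{\mathbf x}e_2,e_2\rangle\le\epsilon^2$. Therefore
$$\big|(Fg_\lambda(F))_{11}\big|\le\frac D{4D}+\frac{B\epsilon^2}\lambda\le\frac12,$$
which proves the claim. Clipping does not change the value at $x'$, so both errors are at least $(1-w)c_0^2u^{2r}/4$. ∎

## 6. Conclusions

Under a source condition, confidence $1-\eta$ costs an additive term of order $\log(1/\eta)/n$, and the algorithm need not know $\eta$. The exact constant is $2M^2$ above the regularity of $\mathcal H$ and $4M^2$ below it. Filtering followed by clipping suffices in the first case and fails in the second.

Two questions remain open. At $r=1/2$ our proofs place the constant between $2M^2$ and $4M^2$ without determining it. For $r<1/2$ the optimal estimator involves high dimensional integrals, and we do not know whether a polynomial time algorithm can match it.
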